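# WEIGHTING MATRICES FOR CORRELATED DATA WITH DIVERGING NUMBER OF SCORES: SPECTRAL LIMITS WITHOUT CONCENTRATION OF QUADRATIC FORMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The quadratic inference function for correlated data inverts the sample covariance matrix of an extended score vector. When the number of scores is proportional to the sample size, this matrix is inconsistent. The usual random matrix laws need not describe it, because they require quadratic forms in the score to concentrate. We remove that requirement. We consider independent identically distributed vectors whose dimension is at most proportional to the sample size and whose one-dimensional projections are uniformly square integrable. Their coordinates may otherwise be arbitrarily dependent. We show that one fixed-point equation approximates the regularized inverse, and that an explicit variational formula gives the limit of the smallest eigenvalue. We obtain a necessary and sufficient condition for the inverse to stay bounded, and the first-order limit of the quadratic inference function when it does. For isotropic vectors in this class, with limiting dimension ratio in $(0,1)$, the Bai-Yin limit for the smallest eigenvalue holds if and only if the length of the vector concentrates. For sub-Gaussian projections and suitably bounded length, we also bound the largest eigenvalue.

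**Key words and phrases:** Bai-Yin law, diverging number of parameters, Hotelling's statistic, longitudinal data, Marchenko-Pastur law, quadratic inference function.

## 1. Introduction

Repeated measurements on a subject are correlated, and for discrete responses a joint likelihood is seldom available. The estimating equations of Liang and Zeger (1986) avoid the likelihood. Qu, Lindsay, and Li (2000) combined several such equations in the quadratic inference function (QIF), weighting them by the inverse of their sample covariance matrix as in Hansen (1982). The efficiency of the QIF and its use as a substitute for the likelihood both rest on this weighting matrix.

Cho and Qu (2013) used a penalized QIF to select among $p$ covariates from $n$ subjects, with an asymptotic theory for $p=o(n^{1/4})$. Their simulations take $n=400$ and $p=50$, so two basis matrices already give $r=100$ scores. At such ratios the weighting matrix is far from its expectation. One would like to know what it estimates, when it can be inverted stably, and what the QIF then measures. The many-moment theory of Newey and Windmeijer (2009) keeps $r/n\to0$. For $r$ proportional to $n$, Pan and Zhou (2011) treat Hotelling's statistic with independent coordinates, and Boot and Ligtenberg (2023) treat the corresponding moment criterion under an invariance assumption.

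The obstacle is a gap in random matrix theory. The laws of Marchenko and Pastur (1967) and Bai and Yin (1993) give the spectrum and the smallest eigenvalue for independent coordinates, and Tikhomirov (2015) reduced the latter to two moments. Extensions to dependent coordinates assume that quadratic forms concentrate (Bai and Zhou (2008); Pajor and Pastur (2009); Yaskov (2016)), possibly given a scale or covariance matrix (El Karoui (2009); Wagner et al. (2012)). The closest result on the smallest eigenvalue is that of Chafaï and Tikhomirov (2018). They assume isotropy, uniformly square integrable one-dimensional projections, and a concentration condition on every projection of large rank.

Under one-dimensional conditions alone, the available bounds do not identify the limit (Srivastava and Vershynin (2013); Koltchinskii and Mendelson (2015); Oliveira (2016)). The sharp inequalities of Brailovskaya and van Handel (2024) need small independent summands, whereas here each subject contributes a matrix with norm of order one.

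In this paper we find the limits under a one-dimensional condition alone. We assume independent identically distributed scores, $r=O(n)$, and uniformly square integrable projections. Our main result is that the sample covariance matrix $\bar C_n$ of a score $g$ satisfies

$$\lambda_{\min}(\bar C_n)=\sup_{\Gamma\succ0}\lambda_{\min}\left[E\left\{\frac{gg^T}{1+g^T\Gamma g/n}\right\}-\Gamma^{-1}\right]+o_p(1).$$

To our knowledge, no exact formula was known in this generality. For isotropic vectors with $r/n\to\gamma\in(0,1)$, it shows that the high-rank condition of Chafaï and Tikhomirov is needed only for the identity projection, where it is also necessary. It also tells us exactly when the QIF weighting matrix has a bounded inverse.

Section 2 reviews the QIF. Section 3 gives the spectral theory, and Section 4 applies it to the QIF. Section 5 has two examples and Section 6 a discussion. Lemmas and proofs are collected in the Appendix.

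## 2. Quadratic Inference Function and Its Weighting Matrix

Subject $i$ has a response vector $y_i$ of length $m_i$ and an $m_i\times p$ covariate matrix $X_i$. Let $\mu_i(\beta)$ be the mean under a marginal generalized linear model, $\dot\mu_i$ its derivative, and $A_i$ the diagonal matrix of variances. Given basis matrices $M_0=I,M_1,\ldots,M_d$, the extended score $g_i(\beta)$ stacks the blocks

$$\dot\mu_i^TA_i^{-1/2}M_jA_i^{-1/2}(y_i-\mu_i)=X_i^TU_{ij},\qquad j=0,\ldots,d, \tag{2.1}$$

where $U_{ij}$ is a vector of weighted residuals. The score has dimension $r=(d+1)p$. The QIF is

$$Q_n=n\bar g_n^T\bar C_n^{-1}\bar g_n,\qquad \bar g_n=\frac1n\sum_{i=1}^ng_i,\qquad \bar C_n=\frac1n\sum_{i=1}^ng_ig_i^T.$$

It is an increasing function of Hotelling's statistic for the scores, and is unchanged by invertible linear transformations of them. The penalized QIF adds $n\sum_jP_{\lambda_n}(|\beta_j|)$, where $P_{\lambda_n}$ is the SCAD penalty.

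All $r$ coordinates in (2.1) share the same few residuals, so even $\|g_i\|^2/r$ typically remains random. Conditioning on the residuals restores concentration only under further assumptions on the covariates.

## 3. A New Limit Theory

Let $g_1,\ldots,g_n$ be independent copies of $g\in\mathbf R^r$. The law of $g$ may depend on $n$ and need not be centered. We write $u$ for a deterministic unit vector, $\|\cdot\|$ for the Euclidean or operator norm, and $\preceq$ for the positive semidefinite order. The number $b\ge1$ is fixed. We use the following conditions.

(A) $\Sigma=E(gg^T)\preceq I$, and $r\le K_0n$ for a constant $K_0\ge1$.

(B) $\sup_uE[(u^Tg)^2\mathbf 1\{|u^Tg|>t\}]\le\omega(t)$ for a fixed function with $\omega(t)\to0$ as $t\to\infty$.

(C) $\sup_uE\exp\{(u^Tg)^2/K_1\}\le2$ for a constant $K_1$.

Condition (B) holds if the projections have a bounded moment of any order above two. Condition (C) implies (B), and is used only for the largest eigenvalue and for some exponential bounds. Neither condition forces $\|g\|^2/r$ to concentrate.

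Our results are expressed through the map

$$\Psi(\Gamma)=E\left\{\frac{gg^T}{1+g^T\Gamma g/n}\right\}.$$

**Theorem 1.** *Let $\Sigma\preceq I$, with $r$ arbitrary, and let $B$ be deterministic with $b^{-1}I\preceq B\preceq bI$. The equation*

$$\Gamma^{-1}=B+\Psi(\Gamma) \tag{3.1}$$

*has a unique positive definite solution. Put $R=(\bar C_n+B)^{-1}$ and*

$$v_n=\sup_u\mathrm{var}(u^TRu),\qquad \Delta_n=n\sup_uE\min\{(u^Tg)^4/n^2,\,1\}.$$

*For a constant $K$ depending only on $b$, the following hold.*

(1) $\|ER-\Gamma\|^2\le K(v_n+n^{-1})$.

(2) $v_n\le K\Delta_n$.

(3) *If $\|g\|^2\le bn$ almost surely, then $\Delta_n\le K(v_n+n^{-1})$.*

By (1), if any deterministic matrix approximates the quadratic forms of $R$, then $\Gamma$ does. By (2), this happens when $\Delta_n\to0$. Condition (B) suffices, since $\Delta_n\le t^2/n+\omega(t)$. By (3), the condition $\Delta_n\to0$ is also necessary for vectors of length $O(\sqrt n)$. Weights of the same form as in $\Psi$ appear in the work of Niu et al. (2025) on row sampling with logarithmic oversampling.

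Theorem 1 cannot exclude a few very small eigenvalues, and one of these is enough to destabilize the QIF. The next theorem locates the smallest one.

**Theorem 2.** *Suppose* (A) *and* (B) *hold. For a deterministic symmetric $B$ with $\|B\|\le b$, let*

$$\ell_n(B)=\sup_{\Gamma\succ0}\lambda_{\min}\{B+\Psi(\Gamma)-\Gamma^{-1}\}. \tag{3.2}$$

*Then $\lambda_{\min}(\bar C_n+B)-\ell_n(B)\to0$ in probability. Moreover, for each $\epsilon>0$ there is $c>0$ such that, for large $n$,*

$$P\{\lambda_{\min}(\bar C_n+B)<\ell_n(B)-\epsilon\}\le e^{-cn}.$$

Formula (3.2) is analogous to Lehner's (1999) formula for norms of free operators. Our proof builds on the barrier method of Batson, Spielman, and Srivastava (2012), as randomized by Srivastava and Vershynin (2013) and refined by Chafaï and Tikhomirov (2018). We move the barrier in the matrix direction $\Psi(\Gamma)$. Theorem 1 controls the bulk of the spectrum, while a potential function controls the few eigenvalues outside it. The same argument applies at the other end of the spectrum.

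**Theorem 3.** *Suppose* (A) *and* (C) *hold. Let $\Gamma\succeq b^{-1}I$ be deterministic, with $g^T\Gamma g\le(1-b^{-1})n$ almost surely. For each $\epsilon>0$,*

$$P\{\bar C_n\preceq\Gamma^{-1}+\Psi(-\Gamma)+\epsilon I\}\to1.$$

**Corollary 1.** *Suppose $\Sigma=I$, $r/n\to\gamma\in(0,1)$, and* (B) *holds. All limits below are in probability.*

(1) *$\lambda_{\min}(\bar C_n)\le(1-\sqrt\gamma)^2+o_p(1)$, and*

$$\lambda_{\min}(\bar C_n)\to(1-\sqrt\gamma)^2\quad\text{if and only if}\quad\|g\|^2/r\to1.$$

(2) *If $\|g\|^2/r\to1$, the spectral distribution of $\bar C_n$ converges to the Marchenko-Pastur law.*

(3) *If, in addition to the assumption in* (2), (C) *holds and $\max_i\|g_i\|^2/r\to1$, then $\lambda_{\max}(\bar C_n)\to(1+\sqrt\gamma)^2$.*

Part (2) is consistent with the necessity theorem of Yaskov (2016), which requires the law to hold for every orthogonal projection of $g$. For vectors of bounded length, Marcus, Spielman, and Srivastava (2015) obtain the upper bound in (3) with positive probability and no condition on projections.

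## 4. Application to the Quadratic Inference Function

### 4.1. Stability of the weighting matrix

Consider the following condition.

(D) There is $\epsilon_0>0$ such that, for all large $n$ and every orthogonal projection $\Pi$ of rank $j\ge1$,

$$P(\|\Pi g\|^2\ge\epsilon_0j)\ge j/n+\epsilon_0.$$

In words, every set of $j$ directions must be informed by somewhat more than $j$ subjects.

**Theorem 4.** *Under* (A) *and* (B), *the following are equivalent: condition* (D); *$\liminf\ell_n(0)>0$; and $P\{\lambda_{\min}(\bar C_n)\ge c\}\to1$ for some $c>0$.*

### 4.2. Limit of the inference function

**Theorem 5.** *Suppose* (A), (B), *and* (D) *hold. For large $n$, the solution of* (3.1) *with $B=tI$ has a limit $\Gamma_*$ as $t\downarrow0$, and $\Gamma_*^{-1}=\Psi(\Gamma_*)$. For every sequence of unit vectors, $u^T(\bar C_n^{-1}-\Gamma_*)u\to0$ in probability. Furthermore,*

$$\frac{Q_n}{n}=\frac rn+\psi^T\Gamma_*\psi+o_p(1),\qquad \psi=E\left\{\frac{g}{1+g^T\Gamma_*g/n}\right\}. \tag{4.1}$$

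*Under* (C), *the remainder in* (4.1) *exceeds any fixed $\epsilon>0$ in absolute value with probability at most $e^{-cn}$ for large $n$.*

The matrix $n\Gamma_*^{-1}/(n-r)$ solves the population scatter equation of the multivariate $t$ likelihood with $n-r$ degrees of freedom. Condition (D) is a quantitative form of the existence condition of Kent and Tyler (1991) for that equation.

Write $D_n(\beta)$ for the value of $\psi^T\Gamma_*\psi$ when $g=g(\beta)$.

**Corollary 2.** *Let $\mathcal B_n$ be a set of vectors of norm at most $n^b$ with at most $s_n$ non-zero components, where $s_n\log n=o(n)$. Suppose $g(\beta)$ satisfies* (A), (C), *and* (D) *uniformly over $\mathcal B_n$. Suppose also that $\|g(\beta)-g(\beta')\|\le L\|\beta-\beta'\|$ on $\mathcal B_n$, with $EL^2\le n^b$. Then*

$$\sup_{\beta\in\mathcal B_n}|Q_n(\beta)/n-r/n-D_n(\beta)|\to0\quad\text{in probability}.$$

If $s_n\lambda_n^2\to0$, the SCAD term is $o(n)$ on $\mathcal B_n$. Any minimizer $\hat\beta$ of the penalized QIF over $\mathcal B_n$ then satisfies $D_n(\hat\beta)\le\inf_{\mathcal B_n}D_n+o_p(1)$.

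### 4.3. Checking the conditions

Let $d$ and the cluster sizes be bounded. If the weighted residuals in (2.1) are bounded, the score inherits (B) or (C) from the rows of $X_i$, whatever the dependence among covariates, visits, and responses. This covers logistic models with bounded linear predictors. For unbounded responses, Hölder's inequality gives (B) when the weighted residuals and the projections of the rows have bounded moments of some order above four. Multiplying $g$ by a constant then gives $\Sigma\preceq I$.

For (D), suppose that $\sup_uP(|u^Tg|\le t)\le\eta$. Apply Markov's inequality to the number of small coordinates of $\Pi g$ in an orthonormal basis of the range of $\Pi$. This gives

$$P(\|\Pi g\|^2\ge t^2j/2)\ge1-2\eta. \tag{4.2}$$

Call the projections *diffuse* if $\eta$ can be made arbitrarily small by the choice of $t$, uniformly in $n$. In that case (D) holds whenever $\limsup r/n<1$.

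## 5. Examples

### 5.1. Binary response

Take one binary measurement per subject, with constant success probability, and let $e$ be its standardized residual. Let the covariate vector $z$ be independent of $e$, have first coordinate 1, and satisfy (B), $E(zz^T)=I$, and $\|z\|^2/r\to1$ in probability. The score at the true parameter is proportional to $g=ez$. If $r/n\to\gamma\in(0,1)$, then

$$\lambda_{\min}(\bar C_n)\to\sup_{s>0}\left\{E\frac{e^2}{1+\gamma se^2}-\frac1s\right\},\qquad \frac{Q_n}{n}\to\gamma+s_0\left(E\frac{e}{1+\gamma s_0e^2}\right)^2, \tag{5.1}$$

where $E\{s_0e^2/(1+\gamma s_0e^2)\}=1$.

For $\gamma=1/4$ and success probability $0.1$, these limits are about $0.035$ and $0.65$. The Bai-Yin law and the chi-squared approximation would each give $0.25$.

### 5.2. Unbalanced data

Use the basis $M_0,M_1$, with $M_1$ zero on its diagonal, and fill missing visits with zeros as in Section 4.4 of Cho and Qu (2013). The second block of the score vanishes for subjects seen once. Let a fixed proportion $\pi\in(0,1)$ of the population have repeated visits, and let $p/n\to\kappa>0$. Assume (A) and (B). Assume also that all projections are diffuse given repeated visits, and that projections of the first block are diffuse given a single visit. Then $\bar C_n^{-1}$ stays bounded if and only if

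$$\kappa<\min(1/2,\pi).$$

For necessity, apply (D) to the identity and to the projection on the second block. For sufficiency, fix a small $\delta>0$. If $j\le p+\delta n$, then (4.2) for subjects with repeated visits gives probability at least $\pi-\delta$. Otherwise the range of $\Pi$ meets the first block in dimension at least $\delta n$, and (4.2) for that intersection gives probability at least $1-\delta$. Both bounds exceed $j/n$ by a fixed margin.

## 6. Discussion

Concentration of quadratic forms is usually used to replace $g^TRg$ by a trace, with $R$ held fixed. We hold $g$ fixed instead and use the randomness of the other subjects. This yields a matrix equation in place of a scalar one, and needs only a condition on one-dimensional projections.

The results are first-order statements for independent identically distributed subjects. We do not derive a limiting distribution for $Q_n$. For the largest eigenvalue we prove only an upper bound under (C), which is attained in Corollary 1. A general two-sided formula would have to account for single subjects with unusually long scores.

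## Appendix: Proofs of Theorems and Lemmas

The constants $K$ and $c$, and the meaning of "large $n$", depend only on the conditions and on quantities held fixed. We write $\|\cdot\|_1$ for the trace norm. For $0\le k\le n$, put $\theta=k/n$ and $C_k=n^{-1}\sum_{i\le k}g_ig_i^T$. Lemmas 1 and 3 hold for any $\theta\in[0,1]$. Throughout, $\Sigma\preceq I$.

For deterministic $T\succeq0$ with $\mathrm{tr}\,T\le1$ and any random $Y\in[0,1]$, diagonalizing $T$ in (B) gives

$$E(g^TTg\,Y)\le t^2EY+\omega(t). \tag{A.1}$$

**Lemma 1.** *Let $b^{-1}I\preceq B\preceq bI$ and $F(G)=\{B+\theta\Psi(G)\}^{-1}$. Then $F$ has a unique positive definite fixed point $\Gamma$. If $(1+b)^{-1}I\preceq G\preceq bI$, then $\|G-\Gamma\|\le K\|G-F(G)\|$.*

**Proof.** The map $F$ is increasing. Put $a=1/(1+b)$. For $s\ge1$ we have $\Psi(sG)\succeq\Psi(G)/s$, and also $B\succeq a\{B+\theta\Psi(G)\}$. Hence

$$F(sG)^{-1}\succeq\{a+(1-a)/s\}F(G)^{-1}\succeq s^{a-1}F(G)^{-1}.$$

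Thus $F$ contracts, by the factor $1-a$, the complete Thompson metric $\log\inf\{s:G\preceq sG',\ G'\preceq sG\}$. The stated matrix interval contains the range of $F$, and on it this metric is equivalent to the operator norm. Both claims follow. Louart and Couillet (2020) use a related contraction. ∎

**Lemma 2.** *In the setting of Lemma 1, parts* (1) *and* (2) *of Theorem 1 hold for $R=(C_k+B)^{-1}$. Under* (C), *$P\{|u^T(R-\Gamma)u|>\eta\}\le e^{-cn}$ for each $\eta>0$ and large $n$.*

**Proof.** The case $k=0$ is trivial. Put $x_i=g_i/\sqrt n$ and let $R_i$ be $R$ with subject $i$ omitted. The Sherman-Morrison formula gives

$$\rho_i:=u^T(R_i-R)u=\frac{(u^TR_ix_i)^2}{1+x_i^TR_ix_i}\le\min\{(u^TR_ix_i)^2,b\}. \tag{A.2}$$

Since $R_i$ is independent of $x_i$, we have $E\rho_i\le b^2/n$ and $E\rho_i^2\le b^3/n$. The Efron-Stein inequality gives $\mathrm{var}(u^TRu)\le kE\rho_1^2\le K\Delta_n$, which is (2).

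Put $G=ER_1$. Then $\|G-ER\|\le b^2/n$, and Jensen's inequality gives $(1+b)^{-1}I\preceq G\preceq bI$. Taking expectations in $I=BR+\sum_ix_ix_i^TR$ yields

$$I=B\,ER+\theta\Psi(G)G+kE(\delta\,x_1x_1^TR_1),\qquad \delta=\frac1{1+x_1^TR_1x_1}-\frac1{1+x_1^TGx_1}.$$

For $x_1\ne0$ we have $|\delta|\le(1+b)|x_1^T(R_1-G)x_1|/\|x_1\|^2$. Therefore, whatever the value of $x_1$,

$$E(\delta^2\mid x_1)\le(1+b)^2\sup_u\mathrm{var}(u^TR_1u)\le K(v_n+n^{-1}).$$

For unit vectors $u$ and $u'$, the Cauchy-Schwarz inequality gives

$$\{kE(\delta\,u^Tx_1\,x_1^TR_1u')\}^2\le nE\{\delta^2(u^Tx_1)^2\}\cdot nE(x_1^TR_1u')^2\le K(v_n+n^{-1}).$$

Hence $\|I-F(G)^{-1}G\|^2\le K(v_n+n^{-1})$, and Lemma 1 gives (1).

Let $E_i$ denote expectation given $g_1,\ldots,g_i$. The martingale differences of $u^TRu$ are $-(E_i-E_{i-1})\rho_i$. Under (C), (A.2) shows that $n\rho_i$ has a bounded exponential moment given the other subjects. By Jensen's inequality, $n$ times the martingale difference has one given the past. Bernstein's inequality for martingales, together with (1) and (2), proves the last claim. ∎

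**Lemma 3.** *Let $B$ be symmetric with $\|B\|\le b$. Put $\Phi(G)=B+\theta\Psi(G)-G^{-1}$ and $\ell=\sup_{G\succ0}\lambda_{\min}\{\Phi(G)\}$. Then $-b\le\ell\le b+1$. There is a positive semidefinite matrix-valued measure $\nu$ on $[\ell,\infty)$, of total mass $I$, with the following properties.*

(1) *For $z<\ell$, the matrix $\Gamma(z)=\int(\lambda-z)^{-1}\nu(d\lambda)$ satisfies $\Phi\{\Gamma(z)\}=zI$. Also $\Gamma(z)\preceq G$ whenever $G\succ0$ and $\Phi(G)\succeq zI$.*

(2) *Suppose $G\succ0$, $\operatorname{ess\,sup}g^TGg<n$, and $\Phi(-G)=0$. Then $\nu$ has no mass on $(0,\infty)$, and $\int(z-\lambda)^{-1}\nu(d\lambda)\preceq G$ for $z>0$.*

**Proof.** The bounds on $\ell$ follow from $0\preceq\Psi\preceq I$, taking $G=sI$ with $s\to\infty$ for the lower bound. Define

$$\Gamma_0(z)=0,\qquad\Gamma_{j+1}(z)=[B-zI+\theta\Psi\{\Gamma_j(z)\}]^{-1}.$$

For real $z<\ell$, take any $G\succ0$ with $\Phi(G)\succeq zI$. Induction gives $\Gamma_j(z)\preceq\Gamma_{j+1}(z)\preceq G$, with $\Gamma_1(z)\succ0$. The limit $\Gamma(z)$ solves the equation in (1).

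For $\operatorname{Im}z>0$, induction shows that $\Gamma_j(z)$ is analytic and complex symmetric, with positive definite imaginary part for $j\ge1$. Indeed, $|1+\zeta|\ge\operatorname{Im}\zeta/|\zeta|$ keeps the denominators in $\Psi$ away from zero uniformly in $g$, and $\operatorname{Im}\Psi(\Gamma_j)\preceq0$. The same induction gives $-iy\Gamma_j(iy)\to I$ as $y\to\infty$.

By the Nevanlinna representation, $\Gamma_j$ is the Stieltjes transform of a measure $\nu_j$ of mass $I$. The recursion continues $\Gamma_j$ analytically across $(-\infty,\ell)$ with real values, so $\nu_j$ has no mass there. Let $\nu$ be a vague subsequential limit. It represents $\Gamma(z)$ for $z<\ell$. It has mass $I$ because $-z\Gamma(z)\to I$ as $z\to-\infty$.

In case (2), induction gives $0\prec-\Gamma_j(z)\preceq G$ for $z>0$ and $j\ge1$. The denominators again stay away from zero, so $\Gamma_j$ continues across $(0,\infty)$ with real values. Both claims therefore hold for $\nu_j$, and they pass to the limit. ∎

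**Lemma 4.** *Assume* (A) *and* (B), *and take $B$ and $\nu$ as in Lemma 3. Let $f$ be a fixed continuous function on $[-b,\infty)$ with a finite limit at infinity. Put $\mathcal E=f(B+C_k)-\int f\,d\nu$. The following hold uniformly in $k$ and $B$, for each $\eta>0$ and large $n$.*

(1) $\sup_uE|u^T\mathcal Eu|\le\eta$.

(2) *For any probability law $P_0$ with $\int yy^TdP_0\preceq I$, we have $P(n^{-1}\int|y^T\mathcal Ey|\,dP_0>\eta)\le e^{-cn}$.*

(3) *Under* (C), *$\sup_uP(|u^T\mathcal Eu|>\eta)\le e^{-cn}$.*

**Proof.** The functions $(\lambda-z)^{-1}$, $z\le-b-1$, span a dense subspace of $C_0[-b,\infty)$, because a measure annihilating them has zero Stieltjes transform. Constants contribute nothing to $\mathcal E$. Since $n^{-1}\int\|y\|^2dP_0\le K_0$, it suffices to treat one such function.

Parts (1) and (3) then follow from Lemma 2. By (1), the variable in (2) has mean tending to zero. Replacing one subject changes the resolvent by at most 2 in trace norm, and hence changes this variable by at most $2/n$. The bounded differences inequality gives (2). ∎

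**Lemma 5.** *Fix $N>0$, $a,\epsilon\in(0,1]$, and $\sigma\in\{1,-1\}$. Let $R\succ0$ have $\mathrm{tr}R^2=Nn$, and put $\tau=\mathrm{tr}R^3$. Let $D$ be symmetric with $\|D\|\le1/a$. Suppose a vector $x$ satisfies*

$$1+\sigma x^TRx\ge a,\qquad(x^TR^2x)^2\le\frac{\epsilon a^2\tau}{n},\qquad \zeta:=\frac{n\,x^TR^3x}{\tau(1+\sigma x^TRx)}\le n^{1/10}.$$

*Put $\xi=\sigma\{\mathrm{tr}(R^3D)/\tau-\zeta\}+\epsilon$. For large $n$, the matrix*

$$T=R^{-1}+\sigma(xx^T-D/n)+\xi I/n$$

*is positive definite and satisfies $\mathrm{tr}\,T^{-2}\le Nn$.*

**Proof.** Let

$$R'=(R^{-1}+\sigma xx^T)^{-1}=R-\frac{\sigma Rxx^TR}{1+\sigma x^TRx}.$$

Then $0\prec R'\preceq R/a$ and $\|R'-R\|_1\le(\tau/n)^{1/2}$. Expanding the square gives

$$\mathrm{tr}R'^2\le Nn-2\sigma\zeta\tau/n+\epsilon\tau/n.$$

We have $T=R'^{-1}-H$, where $H=(\sigma D-\xi I)/n$ and $\|H\|\le Kn^{-9/10}$. Since $\|R\|\le(Nn)^{1/2}$, we get $\|R'\|\|H\|\le1/2$ for large $n$, so $T\succ0$. Taylor's formula gives

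$$\mathrm{tr}\,T^{-2}\le\mathrm{tr}R'^2+2\,\mathrm{tr}(R'^3H)+K\|H\|^2\,\mathrm{tr}R^4.$$

The last term is at most $K(\tau/n)n^{-3/10}$. Using $\|R\|\le\tau^{1/3}$ and $\tau\le(Nn)^{3/2}$, we also have

$$|\mathrm{tr}\{(R'^3-R^3)H\}|\le K\tau^{2/3}(\tau/n)^{1/2}n^{-9/10}\le K(\tau/n)n^{-3/20}.$$

Finally, $2\,\mathrm{tr}(R^3H)=2(\sigma\zeta-\epsilon)\tau/n$. Adding these bounds gives $\mathrm{tr}\,T^{-2}\le Nn-\{\epsilon-o(1)\}\tau/n$. ∎

**Lemma 6.** *Let $\Gamma\succeq b^{-1}I$ be deterministic. Take $\sigma=1$ under* (A) *and* (B), *or $\sigma=-1$ under the assumptions of Theorem 3. Put*

$$D=\Psi(\sigma\Gamma),\qquad Z_k=\Gamma^{-1}+\sigma(C_k-\theta D).$$

*For $\epsilon\in(0,1)$, the probability that $\lambda_{\min}(Z_n)<-6\epsilon$ tends to zero. If $\sigma=1$, it is at most $e^{-cn}$ for large $n$.*

**Proof.** Put $N=2K_0/\epsilon^2$. We choose a small $\delta>0$ below, and then a smaller $\eta>0$. Write $E_g$ and $P_g$ for integration over the next score $g=g_{k+1}$.

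*Step 1: the bulk.* Apply Lemma 3 with $B=\sigma\Gamma^{-1}-\theta D$. Then $B+C_k=\sigma Z_k$ and $\Phi(\sigma\Gamma)=0$. Thus the image $\nu^{(k)}$ of $\nu$ under $\lambda\mapsto\sigma\lambda$ is supported on $[0,\infty)$, and

$$\int f\,d\nu^{(k)}\preceq\Gamma\quad\text{for}\quad f(\lambda)=1/\max(\lambda+2\epsilon,\epsilon).$$

Call time $k$ *regular* if $Z_k$ has at most $\eta n$ eigenvalues below $-\epsilon$ and

$$\begin{aligned}
&E_g\{g^Tf(Z_k)g-g^T\Gamma g\}_+\le\eta n&&\text{when }\sigma=1,\\
&P_g\{g^Tf(Z_k)g>g^T\Gamma g+\eta\|g\|^2\}\le n^{-2}&&\text{when }\sigma=-1.
\end{aligned}$$

All times are regular with probability at least $1-e^{-cn}$. For the eigenvalue count, use Lemma 4(2) with $P_0$ uniform on the coordinate vectors multiplied by $\sqrt r$, and with a continuous nonnegative function equal to 1 below $-\epsilon$ and 0 above 0. For the first displayed condition, take $P_0$ to be the law of $g$. For the second, use Lemma 4(3), Fubini's theorem, and Markov's inequality.

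*Step 2: the barrier.* Append to $Z_k$ one extra diagonal entry $-2\epsilon$, and pad $g$ and $D$ with zeros. Let $l_k>-\lambda_{\min}(Z_k)$ be the unique solution of

$$\mathrm{tr}(Z_k+l_kI)^{-2}=Nn.$$

The extra entry ensures that $l_k>2\epsilon$. Since $\Gamma^{-1}\succ0$, we have $l_0\le3\epsilon$. It suffices to show that $l_n\le6\epsilon$.

At a regular time write $R=(Z_k+l_kI)^{-1}=R_b+R_o$, where $R_o$ corresponds to the eigenvalues below $-\epsilon$. Then $R_b\preceq f(Z_k)$, $\mathrm{tr}R_b^2\le r/\epsilon^2\le Nn/2$, and $R_o$ has rank at most $2\eta n$. Hölder's inequality gives

$$\mathrm{tr}R_o\le n(2\eta N)^{1/2},\qquad \tau=\mathrm{tr}R^3\ge n(N/2)^{3/2}(2\eta)^{-1/2}. \tag{A.3}$$

Put $W=g^TR^3g/\tau$ and $w=(1+\sigma g^T\Gamma g/n)^{-1}$. Then $E_gW\le1$ and $\mathrm{tr}(R^3D)/\tau=E_g(Ww)$.

Take $(a,W_0)=(1,1/\delta)$ if $\sigma=1$, and $(a,W_0)=(1/(2b),\log^3n)$ if $\sigma=-1$. Call $g$ *good* if

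$$g^TRg\le g^T\Gamma g+\delta n,\qquad(g^TR^2g/n)^2\le\epsilon a^2\tau/n,\qquad W\le W_0.$$

Put $x=g/\sqrt n$ for good $g$, and $x=0$ otherwise. For $\delta\le1/(2b)$, Lemma 5 applies to $x$. Let $\xi_{k+1}$ be the resulting value of $\xi$. At irregular times put $\xi_{k+1}=0$.

*Step 3: the case $\sigma=1$.* We have $gg^T/n\succeq xx^T$, and $\mathrm{tr}\,T^{-2}$ decreases as $T$ increases. Thus Lemma 5 gives $l_{k+1}\le l_k+\xi_{k+1}/n$ at every regular time, whether or not $g$ is good.

By regularity, (A.3), and Markov's inequality, $g$ fails to be good with probability at most $2\delta$ once $\eta$ is small enough. For good $g$ we have $\zeta\ge Ww/(1+\delta)$. Hence (A.1) gives

$$E_g\xi_{k+1}\le\epsilon+\delta+2\delta t^2+\omega(t)\le2\epsilon,$$

on choosing $t$ large and then $\delta$ small. Also $|\xi_{k+1}|\le2+1/\delta$. By Azuma's inequality, $\sum_k\xi_k\le3\epsilon n$ with probability at least $1-e^{-cn}$. On this event, if all times are regular, $l_n\le6\epsilon$.

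*Step 4: the case $\sigma=-1$.* Under (C), the inequality of Hsu, Kakade, and Zhang (2012), applied to $g-Eg$, gives

$$P\{g^TTg>K(\mathrm{tr}\,T+t\|T\|)\}\le e^{-t}\qquad(T\succeq0,\ t\ge1).$$

Use it with $t=\log^2n$ and $T=R_o,R^2,R^3$. Except with conditional probability $o(1/n)$,

$$g^TR_og/n\le K(\eta N)^{1/2}+o(1),\qquad (g^TR^2g/n)^2\le KN^2+o(\tau/n),\qquad W\le K\log^2n.$$

The middle bound uses $\|R\|^4\le\tau(Nn)^{1/2}$. Since $\|g\|^2\le bn$, regularity and (A.3) show that $g$ is good with conditional probability $1-o(1/n)$ when $\eta$ is small. With probability tending to 1, all times are therefore regular and all scores are good, so that $l_n\le l_0+\sum_k\xi_k/n$.

Here $w\le b$ and $\zeta\le Ww/(1-b\delta)$. Hence $E_g\xi_{k+1}\le\epsilon+2b^2\delta\le2\epsilon$ for small $\delta$. Also $|\xi_{k+1}|\le K\log^3n$. Azuma's inequality completes the proof. ∎

**Proof of Theorem 1.** Lemmas 1 and 2 with $k=n$ give all but (3). In the notation of Lemma 2, let $\chi=E(\rho_1\mid x_1)$. Orthogonality of the first-order Hoeffding projections gives

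$$v_n\ge n\,\mathrm{var}(\chi)\ge nE\chi^2-b^4/n.$$

The function $(s,t)\mapsto s^2/t$ is convex for $t>0$, so

$$\chi\ge\frac{(u^TGx_1)^2}{1+x_1^TGx_1}\ge\frac{(u^TGx_1)^2}{1+b^2}.$$

As $u$ varies, $Gu$ takes every direction and has norm at least $1/(1+b)$. Thus $\sup_unE\chi^2\ge\Delta_n/K$. ∎

**Proof of Theorem 2.** Write $\ell=\ell_n(B)$, and use $\Phi$ with $\theta=1$. For $\epsilon\in(0,1)$, choose $\Gamma\succ0$ with $\Phi(\Gamma)\succeq(\ell-\epsilon)I$. Then $\Gamma^{-1}\preceq(2b+2)I$, so Lemma 6 applies with $\sigma=1$. Since $\bar C_n+B=Z_n+\Phi(\Gamma)$, we have $\lambda_{\min}(\bar C_n+B)\ge\ell-7\epsilon$ with probability at least $1-e^{-cn}$.

For the reverse inequality, shift $B$ so that $\ell=0$. Suppose that, for some $\delta>0$ and along a subsequence,

$$P\{\lambda_{\min}(\bar C_n+B)\ge\delta\}\ge\delta.$$

Fix $s\in(0,1)$ and put $H=\Gamma(-s/4)-\Gamma(-s)\succeq0$. Then $H=\int f\,d\nu$ for

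$$f(\lambda)=(\lambda_++s/4)^{-1}-(\lambda_++s)^{-1}.$$

On the event above, $f(\bar C_n+B)\preceq s\delta^{-2}I$. Lemma 4(1) therefore gives $\|H\|\le s\delta^{-2}+o(1)$.

On the segment from $\Gamma(-s)$ to $\Gamma(-s)+2H$, all matrices are at least $cI$, with $c$ independent of $s$. Along this segment $\Psi$ is convex, and the second derivative of the inverse has norm at most $K\|H\|^2$. Hence

$$\begin{aligned}
\Phi\{\Gamma(-s)+2H\}&\succeq2\Phi\{\Gamma(-s/4)\}-\Phi\{\Gamma(-s)\}-K\|H\|^2I\\
&\succeq\{s/2-Ks^2\delta^{-4}-o(1)\}I.
\end{aligned}$$

For small $s$ and large $n$ this is positive definite, contradicting $\ell=0$. ∎

**Proof of Theorem 3.** This is Lemma 6 with $\sigma=-1$. ∎

**Proof of Corollary 1.** Put $\gamma_n=r/n$ and $\phi(s)=(1+\gamma_ns)^{-1}-s^{-1}$. The maximum of $\phi$ is $(1-\sqrt{\gamma_n})^2$, and its unique maximizer tends to $s_*=1/(\sqrt\gamma-\gamma)$.

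For $\Gamma\succ0$, let $s=\mathrm{tr}\,\Gamma/r$ and $h=g^T\Gamma g/n$, so that $Eh=\gamma_ns$. Then

$$\lambda_{\min}\{\Psi(\Gamma)-\Gamma^{-1}\}\le\frac{\mathrm{tr}\{\Gamma\Psi(\Gamma)\}-r}{\mathrm{tr}\,\Gamma}
=\phi(s)-\frac{E\{(h-Eh)^2/(1+h)\}}{\gamma_ns(1+\gamma_ns)^2}. \tag{A.4}$$

With Theorem 2, this proves the upper bound in (1).

If $\|g\|^2/r\to1$, then (A.1) gives $\Psi(sI)=(1+\gamma s)^{-1}I+o(1)$ in operator norm for each fixed $s$. Taking $s=s_*$ proves sufficiency in (1). Next let $s>0$ solve $s^{-1}=t+(1+\gamma s)^{-1}$, the Marchenko-Pastur equation. Lemma 1 and Theorem 1 give $r^{-1}\mathrm{tr}(\bar C_n+tI)^{-1}\to s$ for every $t>0$. This proves (2).

Conversely, suppose $\ell_n(0)\to(1-\sqrt\gamma)^2$, and take near-maximizers $\Gamma$ in (3.2). By (A.4), $s\to s_*$ and $h\to\gamma s_*$ in probability. By (A.1), $\Psi(\Gamma)=(1+\gamma s_*)^{-1}I+o(1)$, so near-maximality gives $\Gamma\succeq\{s_*-o(1)\}I$. Since $\mathrm{tr}\,\Gamma/r\to s_*$, it follows that $\|\Gamma-s_*I\|_1=o(r)$. Thus $E|h-s_*\|g\|^2/n|\to0$, and $\|g\|^2/r\to1$.

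For (3), fix $\gamma'>\gamma$. Replacing $g$ by $g\mathbf 1\{\|g\|^2\le\gamma'n\}$ changes the sample with probability tending to zero. Theorem 3 with $\Gamma=(\gamma'+\sqrt{\gamma'})^{-1}I$ gives the upper bound $(1+\sqrt{\gamma'})^2+o_p(1)$. The lower bound follows from (2). ∎

**Proof of Theorem 4.** The last two statements are equivalent by Theorem 2.

Assume (D), which implies $r\le n$. Put $\theta=(1+\epsilon_0/4)^{-1}$, and for $t\in(0,1)$ solve $\Gamma^{-1}=tI+\theta\Psi(\Gamma)$. Let $a_1\ge\cdots\ge a_r$ be the eigenvalues of $\Gamma$, and let $\Pi$ project on its first $j$ eigenvectors. Define

$$X=g^T\Gamma\Pi g/n,\qquad Y=1+g^T\Gamma(I-\Pi)g/n,\qquad T_j=1+n^{-1}\sum_{i>j}a_i.$$

Then $EY\le T_j$. Since $\theta\Psi(\Gamma)\preceq\Gamma^{-1}$, we have $E\{X/(X+Y)\}\le j/(\theta n)$. By (D) and Markov's inequality, with probability at least $j/n+\epsilon_0/2$,

$$X/Y\ge q:=\epsilon_0^2ja_j/(2nT_j).$$

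Consequently

$$\left(\frac jn+\frac{\epsilon_0}2\right)\frac q{1+q}\le\frac jn\left(1+\frac{\epsilon_0}4\right).$$

This gives $q\le8j/(\epsilon_0n)$, that is, $a_j\le16\epsilon_0^{-3}T_j$. Therefore $T_{j-1}\le(1+16\epsilon_0^{-3}/n)T_j$. As $T_r=1$, we obtain $\|\Gamma\|\le K$ uniformly in $t$. Now

$$\Psi(\Gamma)-\Gamma^{-1}=(\epsilon_0/4)\Gamma^{-1}-(t/\theta)I,$$

and letting $t\downarrow0$ gives $\ell_n(0)\ge\epsilon_0/(4K)$.

Conversely, suppose $\ell_n(0)\ge2a$ for a fixed $a>0$. By Lemma 3, $\Gamma=\Gamma(a)$ satisfies $\Psi(\Gamma)=\Gamma^{-1}+aI$ and $I\preceq\Gamma\preceq I/a$. Write $\Pi=UU^T$ with $U^TU=I_j$, and put $T=U(U^T\Gamma^{-1}U)^{-1}U^T$. Then

$$T\preceq\Gamma,\qquad\Pi\preceq T\preceq\Pi/a,\qquad\mathrm{tr}(T\Gamma^{-1})=j.$$

The variable $g^TTg/(n+g^T\Gamma g)$ is at most $\min\{1,\|\Pi g\|^2/(an)\}$, and its mean is at least $(1+a)j/n$. For $\epsilon=a^2/2$, it follows that

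$$p_\Pi:=P(\|\Pi g\|^2\ge\epsilon j)\ge(1+a/2)j/n.$$

Also $\Sigma\succeq aI$, so (A.1) gives $a\le\epsilon+t^2p_\Pi+\omega(t)$. Hence $p_\Pi\ge c$. These two lower bounds together give (D). ∎

**Proof of Theorem 5.** By Theorem 4, $\ell_n(0)\ge2a$ for a fixed $a>0$. By Theorem 2, $\bar C_n\succeq aI$ with probability at least $1-e^{-cn}$. Lemma 3 with $B=0$ gives $\Gamma_*=\Gamma(0)$. Writing $\Gamma_t=\Gamma(-t)$, it also gives

$$\Gamma_t\preceq\Gamma_*\preceq(1+t/a)\Gamma_t,\qquad\|\Gamma_*\|\le1/a. \tag{A.5}$$

The claim about $\bar C_n^{-1}$ follows from Lemma 4(1) with $f(\lambda)=1/\max(\lambda,a)$.

Fix $t\in(0,1)$ and put $q_t=\bar g_n^T(\bar C_n+tI)^{-1}\bar g_n$. Since $Q_n\le n$, we have $0\le Q_n/n-q_t\le t/a$ when $\bar C_n\succeq aI$.

Let $\tilde g=(1,g^T)^T$, and mark the corresponding objects with tildes. Its second moment matrix is at most $2I$, so Lemmas 1 and 2 apply after rescaling. By block inversion, the upper left entry of $(\tilde C_n+tI)^{-1}$ is $(1+t-q_t)^{-1}$.

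Put $w_t=(1+g^T\Gamma_tg/n)^{-1}$, $\psi_t=E(w_tg)$, and $G=\{tI+E(w_t\tilde g\tilde g^T)\}^{-1}$. The lower right block of $G^{-1}$ is $\Gamma_t^{-1}$. Thus

$$G=\mathrm{diag}(0,\Gamma_t)+vv^T,\qquad\|v\|^2\le1/t,\qquad G_{11}=(t+Ew_t-\psi_t^T\Gamma_t\psi_t)^{-1}.$$

The weight $(1+\tilde g^TG\tilde g/n)^{-1}$ differs from $w_t$ by at most $\min\{1,(v^T\tilde g)^2/n\}$. By (A.1), $\|G-\{tI+\tilde\Psi(G)\}^{-1}\|\to0$. Lemmas 1 and 2 now give

$$q_t=1-Ew_t+\psi_t^T\Gamma_t\psi_t+o_p(1),$$

with exponentially small deviation probabilities under (C).

By (A.5), the deterministic expression differs by at most $Kt$ from its value at $t=0$. At that value,

$$1-Ew_0=\mathrm{tr}\{\Gamma_*\Psi(\Gamma_*)\}/n=r/n.$$

Since $t$ is arbitrary, (4.1) and its exponential version follow. ∎

**Proof of Corollary 2.** As $p\le r\le n$, the set $\mathcal B_n$ contains an $n^{-b}$-net of size $\exp\{O(s_n\log n)\}=e^{o(n)}$. By the exponential bounds, (4.1) and $\bar C_n\succeq aI$ hold uniformly on the net with probability tending to 1.

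Let $\mathbf G(\beta)$ have rows $g_i(\beta)^T/\sqrt n$. Moving to the nearest net point changes $\mathbf G$ by $o_p(1)$ in operator norm, uniformly in $\beta$. Its smallest singular value on the net is at least $\sqrt a$, so the projection on its column space also changes by $o_p(1)$. Since $Q_n/n$ is the squared length of the projection of $n^{-1/2}(1,\ldots,1)^T$, it changes by $o_p(1)$ as well.

Finally, apply (4.1) along any deterministic sequence of parameters and along their nearest net points. This shows that $D_n$ changes by $o(1)$ uniformly, which completes the proof. ∎

**Proof of (5.1).** By (A.1), $\Psi(sI)=E\{e^2/(1+\gamma se^2)\}I+o(1)$ for fixed $s$. This gives the lower bound for $\ell_n(0)$. The trace inequality in (A.4), with Jensen's inequality given $e$, gives the matching upper bound. The limit is positive because $e\ne0$ and $\gamma<1$, so (D) holds. Lemma 1 and (A.5) give $\|\Gamma_*-s_0I\|\to0$. Since $Ez=(1,0,\ldots,0)^T$, Theorem 5 gives the second limit. ∎
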